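# When the Best Causal Generator Points Backward: The Price of Structural Fidelity under Worst-Intervention Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

When a generator class is misspecified, adversarial causal intervention falsification returns the generator with the smallest worst-intervention error. We ask whether that generator can be taken to respect the true causal structure. The system has $d$ discrete variables and arbitrary latent confounding, the generators have independent noises, and error is total variation, maximized over all hard interventions. We prove: (i) respecting the true causal order, or using only true edges, multiplies the optimal error by $\Theta(d)$ in the worst case; (ii) a generator with backward arrows can have error $o(1)$ while every correctly ordered generator has error $1-o(1)$; (iii) if the generator has bounded in-degree, all its backward arrows can be deleted at a constant-factor cost, however large, dense, or confounded the system is; and (iv) for such generators, the cost of using only true edges is $\Theta(\Delta)$, where $\Delta$ is the in-degree of the system. Sparsity of the generator therefore protects the causal order but not the edges.

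**Keywords:** structural causal models; model misspecification; latent confounding; causal order; total variation; hat-guessing games.

## 1 Introduction

A causal generator is usually fitted to a system that lies outside its model class. Most generators give each variable its own independent noise, whereas real systems have hidden common causes. The fitted generator is nevertheless put to two uses: it predicts experiments, and its arrows are read as causal claims.

Adversarial Causal Intervention Falsification (ACIF; Eslami, 2026) optimizes the first use by scoring a generator on its worst intervention. Its identification theorem assumes that the class contains the truth. Otherwise the output is a minimax approximation, and the theory is silent about its graph.

This paper asks whether the two uses are compatible. *If some generator nearly passes every intervention test, does a generator with the correct causal order, or with only correct edges, pass nearly as well?*

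One might expect so, because any single false arrow can be tested directly. That test, however, shows only that each false arrow is weak. We construct systems in which many weak false arrows are jointly indispensable, although no intervention exposes their combined effect as an error. We also show that for sparse generators this cannot happen to the causal order.

**Contributions.**

1. We define the *price of order* and the *price of edges*: the worst-case factors by which these constraints increase the minimax error.
2. We show that both prices are $\Theta(d)$ for unrestricted generators. Error $o(1/d)$ guarantees that a structurally correct generator has error $o(1)$, and the scale $1/d$ is optimal (Corollary 5).
3. We prove that backward arrows can be removed from a sparse generator, without refitting, at a cost independent of the dimension, the alphabets, and the confounding (Theorem 9).
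4. We show that the corresponding cost for false edges is linear in the true in-degree (Theorems 10 and 11).

| Generator class | Price of order | Price of edges |
|---|---|---|
| Unrestricted | $\Theta(d)$ | $\Theta(d)$ |
| In-degree at most a fixed $k\ge1$ | $\Theta(1)$ | $\Theta(\Delta)$ |

## 2 Background and related work

### 2.1 Worst-intervention distances

Acharya et al. (2018) study learning and testing in worst-intervention total variation. They compare two models on a common graph, using Hellinger subadditivity and random covering interventions. Our random designs in Section 5 borrow the covering idea, but the generator and the system may have incompatible orders. Khanzadeh et al. (2026) certify interventional agreement when the truth is among the candidates.

### 2.2 Structure under misspecification

Garant and Jensen (2016) show that graph distances can be poor proxies for interventional accuracy. It is well known that confounding makes observational scores favor spurious edges; Ghosh et al. (2026) give a recent analysis. In our setting the score already includes every hard intervention. We know of no earlier bounds on the cost of imposing the true structure under such a score.

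### 2.3 Online estimation, product measures, and hat games

The closest precedent for Theorem 9 is online robust mean estimation. Kane et al. (2024) show that the mean of a contaminated product distribution can be estimated one coordinate at a time, with error independent of the number of coordinates. Their potential-function argument is related to our Lemma 8. Theorem 9 concerns dependent variables and controls whole laws under all interventions at once.

Avital et al. (2026) characterize total variation between product measures up to constants, and Smirnov (2026) does so for Bernoulli products. Lemmas 7 and 8 are sequential bounds of the same kind, proved by truncation and by a weak-type martingale argument in the tradition of Burkholder (1966).

Theorem 11 uses the hat game of Ebert (1998) and its known strategy based on covering sets (Lenstra and Seroussi, 2002). Our contribution there is the consequence for causal approximation.

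## 3 Problem formulation

### 3.1 Systems, generators, and interventions

The variables $X_1,\dots,X_d$ take values in finite sets. The *system* $M_\star$ has assignments
$$
X_j=\Phi_j\big(X_{\mathrm{pa}_\star(j)},U\big),\qquad \mathrm{pa}_\star(j)\subseteq\{1,\dots,j-1\}.
$$
The exogenous variable $U$ is shared, so confounding is unrestricted. We write $G_\star$ for the graph and $\Delta$ for a bound on its in-degree.

A *generator* $M$ consists of any directed acyclic graph (DAG) $G_M$, with parent sets $\mathrm{pa}(j)$, and kernels $f_j(x)=f_j(\cdot\mid x_{\mathrm{pa}(j)})$ driven by independent noises.

A hard intervention $q$ *clamps* a possibly empty set of variables to constants and leaves the others *free*. Set
$$
D(M,M')=\max_q \mathrm{TV}\big(P_M^q,P_{M'}^q\big),\qquad V(M)=D(M_\star,M).
$$
Thus $V$ is the ACIF population value with total-variation critics, all hard interventions, and no cost penalty.

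Let $f_j^\star(x)$ be the law of $X_j$ in the system when all other variables are clamped to their values in $x$. An edge $i\to j$ of $G_\star$ is *detectable* if $f_j^\star(x)$ depends on $x_i$.

### 3.2 Structural fidelity

**Definition 1 (Prices of order and edges).** A generator *respects order* if $G_M\cup G_\star$ is acyclic, and *respects edges* if $G_M\subseteq G_\star$. Within a given generator class, let
$$
\mathrm{opt}\le \mathrm{opt}^{\rm ord}\le \mathrm{opt}^{\rm edge}
$$
be the minima of $V$ over all members, order-respecting members, and edge-respecting members. The *price of order* over a family of systems is the least $C$ such that $\mathrm{opt}^{\rm ord}\le C\cdot\mathrm{opt}$ throughout the family. The *price of edges* is defined likewise.

**Definition 2 (Pruning).** Fix any reference configuration $o$. To *freeze* a parent $i$ of $j$ is to substitute $o_i$ for $x_i$ in the kernel $f_j$. The generator $M^{\rm ord}$ is obtained by freezing, for each $j$, all parents $i>j$. The generator $M^{\rm edge}$ is obtained by freezing all parents outside $\mathrm{pa}_\star(j)$.

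These generators respect order and edges, respectively. Pruning never increases in-degree.

## 4 Population theory

### 4.1 A linear upper bound

**Proposition 3 (Cost of pruning).** Let $M'$ be $M^{\rm ord}$ or $M^{\rm edge}$, and suppose that $s$ variables have a parent frozen. Then
$$
V(M')\le(2s+1)V(M)\le(2d-1)V(M).
$$

*Proof.* Clamping all variables except $j$ gives $\mathrm{TV}(f_j(x),f_j^\star(x))\le V(M)$ for every $x$. The kernel $f_j^\star$ does not depend on the frozen coordinates, so $\mathrm{TV}(f_j(x),f'_j(x))\le2V(M)$. A topological order of $G_M$ is also one of $G_{M'}$. Coupling the two generators along it gives $D(M,M')\le2sV(M)$. Finally $s\le d-1$, because $G_M$ has a root. ∎

### 4.2 Backward arrows can be indispensable

The matching lower bound rests on a tamper alarm. A confounded system can notice that a variable has been clamped, by comparing it with a hidden copy of its natural value. A generator with independent noises has no such copy. It can, however, read a *later* variable in which the experimenter declares whether tampering occurred. We arrange that false declarations soon switch all further alarms off. No experiment can then collect many errors against a generator that trusts the declarations.

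**Theorem 4 (Reversed arrows).** Let $n,m\ge1$ and $K\ge2$ be integers with $K^m\ge n$, and let $0<\eta\le1$. There is a system on $d=n(2m+1)$ variables, with alphabets of size at most $\max\{8,2K\}$, such that:

1. $G_\star$ is a complete DAG, every edge is detectable, and every interventional law has full support on the free variables;
2. some generator $M$ has $V(M)\le6\eta$;
3. every order-respecting generator $M'$ has $V(M')\ge1-e^{-n\eta/32}$.

*Proof.* We first prove strict versions of both bounds for a simpler system, and then perturb it to obtain property 1.

**Step 1: construction.** There are $n$ consecutive rounds. Round $t$ contains, in this order, the variables
$$
A_{t,1},\dots,A_{t,m},\quad Y_t,\quad Z_{t,1},\dots,Z_{t,m},
$$
with values
$$
A_{t,i}=(a_{t,i},u_{t,i})\in\{0,1\}\times[K],\qquad Y_t=(c_t,b_t,s_t)\in\{0,1\}^3,\qquad Z_{t,i}\in\{0\}\cup[K].
$$
Put $b_0=0$. The bit $s_t$ is the *alarm*, and $z_t=\mathbf 1\{Z_{t,1}\ne0\}$ is the *declaration*. Round $t$ is *valid* if $c_t=b_{t-1}$ and one of the following holds:

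- $z_t=0$ and $a_{t,i}=b_{t-1}$ for all $i$;
- $z_t=1$ and $Z_{t,i}=u_{t,i}$ for all $i$.

Let $\alpha_t$ be the indicator that all rounds before $t$ are valid.

Take independent noises $U_{t,i}$ uniform on $[K]$, fair bits $\beta_t$, and $E_t\sim\mathrm{Ber}(\eta)$. The system is
$$
A_{t,i}=(b_{t-1},U_{t,i}),\qquad Y_t=(b_{t-1},\ \beta_t,\ E_t\alpha_t\hat z_t),\qquad Z_{t,i}=0,
$$
where $\hat z_t=\mathbf 1\{u_{t,i}\ne U_{t,i}\text{ for some }i\}$.

The generator $M$ has the same assignments with $z_t$ in place of $\hat z_t$. In $M$ each noise enters only one variable. Its graph is acyclic, since all the $Z_{t,i}$ can be placed first. Its backward arrows are $Z_{t,1}\to Y_t$.

**Step 2: the generator survives every intervention.** Fix $q$, which determines every $Z_{t,i}$ and hence every $z_t$. Run both models on the same noises. No assignment reads an alarm, so the two runs agree except possibly in the alarms.

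Let $N$ count the rounds in which $Y_t$ is free, $\alpha_t=1$, and $\hat z_t\ne z_t$. The set of these rounds is independent of $(E_t)$, so the runs differ with probability at most $\eta\,\mathbb EN$.

If $z_t=0$ and all $A_{t,i}$ are free, then $\hat z_t=z_t$. The other rounds with $Y_t$ free fall into three types, determined by $q$.

*Type I: $z_t=1$ and all $A_{t,i}$ are clamped.* Here $\hat z_t\ne z_t$ has probability $K^{-m}$. These rounds contribute at most $nK^{-m}\le1$ to $\mathbb EN$.

*Type II: $z_t=1$ and some $A_{t,i}$ is free.* Validity requires that $U_{t,i}$ equal the constant $Z_{t,i}$. These requirements are independent across rounds, and each has probability at most $1/2$. The $r$th round of this type therefore has $\alpha_t=1$ with probability at most $2^{-(r-1)}$. The total contribution is less than $2$.

*Type III: $z_t=0$ and some $A_{t,i}$ is clamped.* Call a round $v\ge2$ *risky* if $Y_{v-1}$ is free and either $Y_v$ is clamped or $v$ has type III. A risky round is valid only if $\beta_{v-1}$ equals a constant fixed by $q$. These requirements are independent and have probability $1/2$ each.

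If $t<t'$ both have type III, then $(t,t']$ contains a risky round: take the first $v$ in that interval with $Y_v$ clamped, or $v=t'$ if there is none. For $r\ge2$, the $r$th round of type III is therefore strictly preceded by at least $r-2$ risky rounds. The total contribution is less than $1+\sum_{r\ge2}2^{-(r-2)}=3$.

Hence $\mathbb EN<6$ for each of the finitely many $q$, and $V(M)<6\eta$.

**Step 3: every forward generator fails.** Let $M'$ be any generator whose arrows follow the order of Step 1. The adversary draws an intervention as follows, independently in each round.

- With probability $1/2$, it clamps all $Z_{t,i}$ to $0$ and leaves all $A_{t,i}$ free.
- Otherwise it draws a fair bit $\gamma$ and a uniform $v\in[K]^m$, and clamps $A_{t,i}=(\gamma,v_i)$ and $Z_{t,i}=v_i$ for all $i$.

Every $Y_t$ is left free. Let $\bar P$ and $\bar P'$ be the laws of the system and of $M'$, averaged over this draw. By convexity, $\mathrm{TV}(\bar P,\bar P')\le V(M')$. Under $\bar P$ every round is valid.

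We use the affinity $\rho(p,p')=\sum_y\sqrt{p(y)p'(y)}$, whose properties are collected in Lemma 12. Condition on a history of rounds $1,\dots,t-1$ that has positive probability under both laws. Let $\mathcal A$ be the set of $K^m$ values of $A_t=(A_{t,i})_i$ in which every $a_{t,i}$ equals $b_{t-1}$.

For $w\in\mathcal A$ and $z\in\{0,1\}$, the event $\{A_t=w,\ z_t=z\}$ determines all $Z_{t,i}$. Under $\bar P$ it has probability $\pi_z$, where
$$
\pi_0=\frac1{2K^m},\qquad \pi_1=\frac1{4K^m}.
$$
Given this event, $Y_t$ has the law $p_z$ under which $c_t=b_{t-1}$, $b_t$ is fair, and independently $s_t\sim\mathrm{Ber}(z\eta')$. Here $\eta'=\eta(1-K^{-m})\ge\eta/2$, so
$$
\rho(p_0,p_1)=\sqrt{1-\eta'}\le1-\eta/4.
$$

Under $\bar P'$ the same event has some probability $\pi'_{w,z}$. Given the event, $Y_t$ has a law $g_w$ *that does not depend on $z$*, because its kernel reads only the history and $w$.

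Let $\rho_t$ be the affinity between the two conditional laws of round $t$. The squared distance from the unit vector $\sqrt{p_z}$ to the line spanned by $\sqrt{g_w}$ is $1-\rho(p_z,g_w)^2$. Together with Lemma 12(c), this gives
$$
\begin{aligned}
2-2\rho_t&\ge\sum_{w\in\mathcal A}\sum_{z}\Big\|\sqrt{\pi_zp_z}-\sqrt{\pi'_{w,z}\,g_w}\Big\|_2^2\\
&\ge\frac1{4K^m}\sum_{w\in\mathcal A}\big(2-\rho(p_0,g_w)^2-\rho(p_1,g_w)^2\big)
\ \ge\ \frac{1-\rho(p_0,p_1)}4\ \ge\ \frac\eta{16}.
\end{aligned}
$$
By Lemma 12(a) and (b),
$$
V(M')\ge1-(1-\eta/32)^n>1-e^{-n\eta/32}.
$$

**Step 4: perturbation.** Take a second system with the same order, independent noises, and strictly positive kernels that each depend on every predecessor. Add a latent switch that runs this second system with probability $\theta$.

Every interventional law moves by at most $\theta$ and acquires full support. Each difference $f_j^\star(x)-f_j^\star(x')$ is affine in $\theta$. Every forward edge is detectable at $\theta=1$, hence for all but finitely many $\theta$. A sufficiently small such $\theta>0$ preserves both bounds. The graph $G_\star$ is now complete, so the order-respecting generators are exactly those covered by Step 3. ∎

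**Corollary 5 (Linear price and the $1/d$ threshold).** Consider unrestricted generators and systems on $d$ variables.

1. The prices of order and of edges are both $\Theta(d)$. With alphabets of size at most $8$, both are still $\Omega(d/\log d)$.
2. If $\mathrm{opt}=o(1/d)$, then $\mathrm{opt}^{\rm edge}\to0$. Conversely, for every sequence $\varepsilon_d\in(0,1]$ with $d\varepsilon_d\to\infty$, there are systems with $\mathrm{opt}\le\varepsilon_d$ and $\mathrm{opt}^{\rm ord}\to1$.

*Proof.* The upper bounds follow from Proposition 3. For $n\ge2$, apply Theorem 4 with $m=1$, $K=n$, and $\eta=1/n$. Then
$$
d=3n,\qquad \mathrm{opt}\le6/n,\qquad \mathrm{opt}^{\rm ord}\ge1-e^{-1/32}>1/33 .
$$
For bounded alphabets take $K=2$ and $m=\lceil\log_2n\rceil$. For the converse in part 2 take $m=1$, $K=n$, and $\eta=\varepsilon_d/6$. Other values of $d$ are obtained by appending independent fair bits before Step 4, which affects neither bound. ∎

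**Remark 6 (Every minimizer is affected).** In the system with $d=3n$ and $\eta=1/n$, suppose that a minimizer of $V$ has $s$ variables with a backward parent. Proposition 3 gives $(2s+1)\cdot6/n\ge1/33$. Every minimizer therefore reverses $\Omega(d)$ true edges, and no tie-breaking rule avoids this.

## 5 Sparse generators

The generator in Theorem 4 consults the whole past through $\alpha_t$. We now show that mechanisms of large in-degree are necessary for the phenomenon.

### 5.1 An additive gauge for total variation

Summing total-variation errors over mechanisms can lose a factor of $d$, and passing through Hellinger distance can lose a square root. The following quantity avoids both losses.

For laws $p,p'$ put $\mu=(p+p')/2$ and $r=(p-p')/(p+p')$, with $0/0=0$. For $0<\tau\le1/2$ define
$$
\psi(u)=\min\{u^2,|u|\},\qquad \Psi_\tau(p,p')=\mathbb E_\mu\,\psi(r/\tau).
$$

**Lemma 7 (From mechanisms to interventions).** Suppose that generators $M,M'$ share a topological order and that, for some $L\ge2$,
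$$
\sum_j\Psi_\tau\big(f_j(x),f'_j(x)\big)\le L\quad\text{for every }x .
$$
Then $D(M,M')\le3\tau L$.

*Proof.* Fix $j$ and $x$, and write $f_j(x)=\mu(1+r)$ and $f'_j(x)=\mu(1-r)$. Let
$$
\tilde r=r\mathbf 1\{|r|\le\tau\}-\mathbb E_\mu\big[r\mathbf 1\{|r|\le\tau\}\big].
$$
Since $|\tilde r|\le2\tau\le1$, the function $\tilde f_j(x)=\mu(1+\tilde r)$ is a probability law. Using $\mathbb E_\mu r=0$,
$$
\mathrm{TV}\big(f_j(x),\tilde f_j(x)\big)\le\mathbb E_\mu\big[|r|\mathbf 1\{|r|>\tau\}\big]\le\tau\Psi_\tau,\qquad
\mathrm{KL}\big(\tilde f_j(x)\,\|\,\mu\big)\le\mathbb E_\mu\tilde r^{\,2}\le\tau^2\Psi_\tau .
$$

Let $\tilde M$ and $\bar M$ be the generators with kernels $\tilde f_j$ and $(f_j+f_j')/2$. Both follow the common order. Under any intervention, sequential coupling bounds the total variation between $M$ and $\tilde M$ by the expected sum of their kernel distances. Hence $D(M,\tilde M)\le\tau L$.

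The chain rule for KL and Pinsker's inequality give $D(\tilde M,\bar M)\le\tau\sqrt{L/2}\le\tau L/2$. Thus $D(M,\bar M)\le3\tau L/2$. The same bound holds for $M'$. ∎

**Lemma 8 (From a joint law to its conditionals).** Let $P,Q$ be laws of a finite-valued sequence $(Y_1,\dots,Y_N)$. Let $P_i,Q_i$ be any versions of the conditional laws of $Y_i$ given $Y_{<i}$. Then
$$
P\Big(\sum_i\Psi_\tau(P_i,Q_i)>1\Big)\le\frac{24\,\mathrm{TV}(P,Q)}{\tau}.
$$

*Proof.* Let $\delta=\mathrm{TV}(P,Q)$ and $\nu=(P+Q)/2$. Under $\nu$,
$$
W_i=\frac{P(Y_{\le i})-Q(Y_{\le i})}{P(Y_{\le i})+Q(Y_{\le i})}
$$
is a martingale with $W_0=0$ and $\mathbb E_\nu|W_N|=\delta$.

Condition on a prefix with $W_{i-1}=w$ and $|w|\le\tau$, and form $\mu,r$ from $P_i,Q_i$. The next symbol has law $\mu(1+wr)$ under $\nu$, and the increment is
$$
\xi=W_i-w=\frac{r(1-w^2)}{1+wr}.
$$
Since $1-w^2\ge3/4$ and $1+wr\le3/2$,
$$
(1+wr)\,\psi(\xi/\tau)\ge\tfrac38\,\psi(r/\tau).\tag{1}
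$$

Let $h(u)=u^2/(4\tau)$ for $|u|\le2\tau$, and $h(u)=|u|-\tau$ otherwise. This function is convex and differentiable, with $0\le h(u)\le|u|$. For $|w|\le\tau$, the remainder $h(w+\xi)-h(w)-h'(w)\xi$ equals $\xi^2/(4\tau)$ when $|\xi|\le\tau$. By convexity it is at least $|\xi|/4$ when $|\xi|>\tau$. In both cases it is at least $(\tau/4)\psi(\xi/\tau)$. For all other $w$ it is nonnegative.

Summing expected increments and using (1),
$$
\delta\ge\mathbb E_\nu h(W_N)\ge\frac{3\tau}{32}\,\mathbb E_\nu\sum_i\mathbf 1\{|W_{i-1}|\le\tau\}\,\Psi_\tau(P_i,Q_i).
$$
Doob's inequality gives $\nu(\max_i|W_i|>\tau)\le\delta/\tau$. By Markov's inequality, the event in the lemma therefore has $\nu$-probability at most $(1+32/3)\delta/\tau\le12\delta/\tau$. Finally, $P\le2\nu$. ∎

### 5.2 Removing backward arrows

Below, $C$ denotes a universal constant.

**Theorem 9 (Dimension-free price of order).** For every system and every generator $M$ of in-degree at most $k$, where $k\ge1$,
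$$
V(M^{\rm ord})\le C\,k^34^k\,V(M).
$$

*Proof.* **Step 1: one parent at a time.** For each $j$, list the parents to be frozen. Let $M_\ell$ freeze the first $\ell$ entries of every list, or the whole list if it is shorter. Then $M_0=M$ and $M_k=M^{\rm ord}$, and all the $M_\ell$ share a topological order.

Fix $\varepsilon>V(M)$ and set
$$
\kappa=\frac{2^{-k}}{e(k+1)},\qquad\tau=\frac{50\varepsilon}{\kappa}.
$$
We show that $V(M^{\rm ord})\le Ck^34^k\varepsilon$. This is trivial if $\tau>1/2$, so assume $\tau\le1/2$.

Fix $\ell\in[k]$ and a configuration $x$. Let $J$ be the set of variables whose list has at least $\ell$ entries. For $j\in J$, let $B_j$ consist of the first $\ell-1$ entries and let $\phi(j)$ be the $\ell$th. Write $x^B$ for $x$ with the coordinates in $B$ replaced by those of $o$. Only the kernels in $J$ differ between $M_{\ell-1}$ and $M_\ell$, so the sum in Lemma 7 is
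$$
L(x)=\sum_{j\in J}w_j,\qquad w_j=\Psi_\tau\Big(f_j\big(x^{B_j}\big),\ f_j\big(x^{B_j\cup\{\phi(j)\}}\big)\Big).\tag{2}
$$

**Step 2: a random experiment.** Draw $F,B\subseteq[d]$ by including each index independently, with probability $1/(k+1)$ for $F$ and $1/2$ for $B$. Let
$$
T=\{j\in F:\mathrm{pa}(j)\cap F=\varnothing\}.
$$
Each $j$ lies in $T$ with probability at least $1/(e(k+1))$. Leave $T$ free and clamp the other variables to $x^B$. All generator parents of $T$ are clamped, so $M$ gives $X_T$ the product law $\bigotimes_{j\in T}f_j(x^B)$.

Now draw $X_T$ from the *system* under this intervention. For $j\in T$, let $g_j$ be the system's conditional law of $X_j$ given $X_{T\cap[j-1]}$. Applying Lemma 8 for each $(F,B)$ gives
$$
\Pr\Big(\sum_{j\in T}\Psi_\tau\big(g_j,f_j(x^B)\big)>1\Big)\le\frac{24\varepsilon}{\tau}<\frac\kappa2.\tag{3}
$$

**Step 3: the system cannot anticipate a later clamp.** For $j\in J$, let $I_j$ indicate that $j\in T$ and $\Psi_\tau(g_j,f_j(x^B))\ge w_j/12$. We claim that $\mathbb EI_j\ge\kappa$.

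The event that $j\in T$ and $B\cap(\mathrm{pa}(j)\setminus\{\phi(j)\})=B_j$ has probability at least $2\kappa$. It is determined by $F$ and $B\setminus\{\phi(j)\}$. Fix values of these two sets for which it holds.

Because $\phi(j)>j$, the system's law of $X_{T\cap[j]}$ does not depend on whether $\phi(j)\in B$. Given also $X_{T\cap[j-1]}$, the law $g_j$ is therefore fixed, while membership of $\phi(j)$ in $B$ is still a fair coin. Its two outcomes make $f_j(x^B)$ equal to the two laws in (2). By Lemma 13, at least one outcome gives $I_j=1$. This proves the claim.

**Step 4: summation.** The variable $\sum_{j\in J}w_jI_j$ lies in $[0,L(x)]$ and has mean at least $\kappa L(x)$. Hence it is at least $\kappa L(x)/2$ with probability at least $\kappa/2$. By (3), some outcome satisfies
$$
\frac{\kappa L(x)}{24}\le\frac1{12}\sum_{j\in J}w_jI_j\le\sum_{j\in T}\Psi_\tau\big(g_j,f_j(x^B)\big)\le1 .
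$$
Thus $L(x)\le24/\kappa$ for every $x$, and Lemma 7 gives $D(M_{\ell-1},M_\ell)\le3600\,\varepsilon/\kappa^2$. Summing over $\ell$,
$$
V(M^{\rm ord})\le\big(1+3600\,k/\kappa^2\big)\varepsilon\le Ck^34^k\varepsilon .
$$
Let $\varepsilon\downarrow V(M)$. ∎

### 5.3 Removing false edges

**Theorem 10 (Price of edges for sparse generators).** If the system has in-degree at most $\Delta$ and $M$ has in-degree at most $k$, where $k\ge1$, then
$$
V(M^{\rm edge})\le C\,k^22^k(\Delta+k)\,V(M).
$$

*Proof.* Repeat Step 1 of the preceding proof, now listing the parents outside $\mathrm{pa}_\star(j)$ and taking $\tau=50\varepsilon$. Again we may assume $\tau\le1/2$.

Draw $F$ and $B$ as before. Independently, draw $R$ by including each index with probability $1/(\Delta+k)$. Let $T$ consist of those $j\in J$ for which
$$
j\in F,\qquad \mathrm{pa}(j)\cap F=\varnothing,\qquad \mathrm{pa}(j)\cap B=B_j,\qquad \big(\mathrm{pa}(j)\cup\mathrm{pa}_\star(j)\big)\cap R=\{\phi(j)\}.
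$$
Each $j\in J$ lies in $T$ with probability at least $\kappa/(e(\Delta+k))$.

Compare the two interventions that leave $T$ free and clamp the rest to $x^B$ and to $x^{B\cup R}$. Since $\phi(j)\notin\mathrm{pa}_\star(j)$, no true parent of a variable in $T$ lies in $R$. By induction along the true order, the system gives $X_T$ the same law under both interventions.

Under $M$ the two laws of $X_T$ are
$$
\bigotimes_{j\in T}f_j\big(x^{B_j}\big)\quad\text{and}\quad\bigotimes_{j\in T}f_j\big(x^{B_j\cup\{\phi(j)\}}\big),
$$
so these are within $2\varepsilon$ in total variation. For product laws the sum in Lemma 8 is deterministic. Since $48\varepsilon/\tau<1$, it follows that $\sum_{j\in T}w_j\le1$.

Averaging over $T$ gives $L(x)\le e(\Delta+k)/\kappa$. By Lemma 7,
$$
D(M_{\ell-1},M_\ell)\le150\,e(\Delta+k)\,\varepsilon/\kappa .
$$
Sum over $\ell$ and let $\varepsilon\downarrow V(M)$. ∎

## 6 Worked example: a generator whose every edge is false

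The factor $\Delta$ in Theorem 10 is necessary even for $k=1$. In Ebert's game, each of $n$ players sees every hat but their own, and may guess its color or pass. With shared randomness, the players can behave almost exactly as if each occasionally glanced at their own hat.

**Theorem 11 (Hat-guessing system).** For $n\ge2$ and $0<\eta<1$ there is a system with $d=2n$ and $\Delta=n-1$ such that:

1. some generator $M$, whose graph is a perfect matching disjoint from $G_\star$, has $V(M)\le\eta$;
2. every edge-respecting generator $M'$, of any in-degree, has $V(M')\ge1-e^{-n\eta/4}-\eta$.

Consequently, for fixed $k\ge1$, the price of edges over systems of in-degree at most $\Delta$ is $\Theta(\Delta)$.

*Proof.* Let $H_1,\dots,H_n$ be independent fair bits. Independently, let the latent set $\mathcal C\subseteq\{0,1\}^n$ contain each point independently with probability $\eta$.

The variable $Y_i\in\{0,1,*\}$ reads $\mathcal C$ and all $H_j$ with $j\ne i$. Two points of the cube agree with those bits. If exactly one of them lies outside $\mathcal C$, then $Y_i$ is its $i$th coordinate. Otherwise $Y_i=*$.

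In $M$, the $H_i$ are independent fair bits. Each $Y_i$ independently equals $H_i$ with probability $\eta$, and equals $*$ otherwise. The only edges are $H_i\to Y_i$, and none is in $G_\star$.

Under any intervention, $H$ has the same law in both models and is independent of $\mathcal C$. Condition on $H=h$. With probability $1-\eta$ we have $h\notin\mathcal C$. On that event, a free $Y_i$ equals $h_i$ if the $i$th neighbor of $h$ lies in $\mathcal C$, and equals $*$ otherwise. The $n$ neighbors are distinct, so this is exactly the law given by $M$. Hence $V(M)\le\eta$.

Now let $M'$ respect edges. Under $\mathrm{do}(H=h)$ its $Y_i$ are independent, with laws $g_i(h_{-i})$. Let $p_v$ be the law of $Y_i$ in $M$ when $H_i=v$, so that $\rho(p_0,p_1)=1-\eta$. By Lemma 12(c) and the AM–GM inequality,
$$
\rho(g,p_0)\,\rho(g,p_1)\le1-\eta/2\quad\text{for every law }g .
$$
The affinity between $M$ and $M'$ under $\mathrm{do}(H=h)$ is $\prod_i\rho(g_i(h_{-i}),p_{h_i})$. In the $i$th factor, pair each $h$ with its $i$th neighbor. This shows that the geometric mean of the affinity over $h$ is at most $(1-\eta/2)^{n/2}$. Thus $D(M,M')\ge1-e^{-n\eta/4}$, and part 2 follows from the triangle inequality.

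For $n\ge10$ and $\eta=1/n$, we obtain $\mathrm{opt}\le1/n$ and $\mathrm{opt}^{\rm edge}\ge1/9$. Theorem 10 gives the matching upper bound. ∎

For example, take $n=10^4$ and $\eta=0.002$. A generator with only false edges has error at most $0.002$, while every generator with only true edges has error above $0.99$.

## 7 Failure modes and scope

**Individual effects.** The proof of Proposition 3 shows that the direct effect of any false arrow is at most $2V(M)$. Arrows stronger than that are real. The lower bounds concern the joint role of many weak arrows.

**Worst-case statements.** The examples are engineered, and the interventions that defeat structurally correct generators clamp many variables. We make no claim about typical systems, restricted intervention families, or sample complexity.

**Remaining gaps.** For bounded alphabets, a factor of $\log d$ separates our bounds on the price of order. As a function of the generator in-degree $k$, that price lies between $\Omega(k)$, by Corollary 5 with $d=k$, and $O(k^34^k)$. We have not determined the prices for dense generators fitted to systems of bounded in-degree.

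## 8 Discussion

The causal order is often known in advance, for instance from time stamps, and imposing it is regarded as harmless. Theorem 9 justifies this practice for sparse generators, with no assumption on confounding. Theorem 4 shows that it can fail for generators that read the whole history. There the true order can turn an almost perfect simulator into one that is almost perfectly distinguishable from the system.

Both examples use false arrows to imitate a latent variable. In Theorem 4 a later declaration stands in for a hidden record of tampering. In Theorem 11 a view of one's own hat stands in for a shared strategy. A large gap between $\mathrm{opt}$ and $\mathrm{opt}^{\rm ord}$ therefore need not mean that the presumed order is wrong. It may instead mean that the generator needs shared noise.

## 9 Conclusion

Under latent confounding, worst-intervention accuracy and structural correctness are different objectives. For unrestricted generators, respecting the true order or the true edges costs a factor $\Theta(d)$. For generators of bounded in-degree, the true order costs only a constant factor, while the true edges cost a factor $\Theta(\Delta)$.

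## Appendix A. Additional proofs and technical details

**Lemma 12 (Affinity).**

(a) $\mathrm{TV}(p,p')\ge1-\rho(p,p')$.

(b) Consider two laws on sequences of length $n$. If their next-step conditionals have affinity at most $\lambda$ after every prefix that is possible under both, then the two laws have affinity at most $\lambda^n$.

(c) $\rho(g,p_0)^2+\rho(g,p_1)^2\le1+\rho(p_0,p_1)$ for all laws $g,p_0,p_1$.

*Proof.* Part (a) follows from $\min\{s,t\}\le\sqrt{st}$. For (b), sum out the last coordinate and use induction. For (c), the left side is at most the largest eigenvalue of the Gram matrix of the unit vectors $\sqrt{p_0}$ and $\sqrt{p_1}$, which is $1+\rho(p_0,p_1)$. ∎

**Lemma 13 (Approximate triangle inequality).** For all laws $p,p',g$,
$$
\Psi_\tau(p,p')\le6\big(\Psi_\tau(p,g)+\Psi_\tau(p',g)\big).
$$

*Proof.* We have $\Psi_\tau(p,p')=\frac12\sum_y\omega(p(y),p'(y))$, where
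$$
\omega(s,t)=\min\Big\{\frac{(s-t)^2}{\tau^2(s+t)},\ \frac{|s-t|}{\tau}\Big\},\qquad\omega(0,0)=0 .
$$
The function $\omega$ is symmetric, and $\omega(s,u)$ increases as $u\ge0$ moves away from $s$.

Let $s<t$ and $c=(s+t)/2$. If $u\ge c$, then $\omega(s,u)\ge\omega(s,c)\ge\omega(s,t)/4$. If $u\le c$, then $\omega(t,u)\ge\omega(t,c)\ge\omega(s,t)/6$, because $t+c\le\frac32(s+t)$. In both cases $\omega(s,t)\le6(\omega(s,u)+\omega(t,u))$. Sum over $y$. ∎

## References

- Acharya, J., Bhattacharyya, A., Daskalakis, C., and Kandasamy, S. (2018). Learning and testing causal models with interventions. *NeurIPS*. arXiv:1805.09697.
- Avital, A., Kontorovich, A., Vershynin, R., and Zou, G. (2026). Total variation distance between product distributions: an analytic proxy. arXiv:2609.21049.
- Burkholder, D. L. (1966). Martingale transforms. *Annals of Mathematical Statistics*, 37, 1494–1504.
- Ebert, T. (1998). *Applications of Recursive Operators to Randomness and Complexity*. PhD thesis, University of California, Santa Barbara.
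- Eslami, M. (2026). Adversarial causal intervention falsification: learning structural generators by selecting the experiments that expose them. arXiv:2608.06427.
- Garant, D., and Jensen, D. (2016). Evaluating causal models by comparing interventional distributions. arXiv:1608.04698.
- Ghosh, D., Renooij, S., and Kononova, A. V. (2026). How does Bayesian causal discovery fail? Characterising structural consequences in linear Gaussian networks under latent confounding. arXiv:2607.09449.
- Kane, D. M., Diakonikolas, I., Xiao, H., and Liu, S. (2024). Online robust mean estimation. *SODA*. arXiv:2310.15932.
- Khanzadeh, S., Platnick, D., Alirezaie, M., and Rahnama, H. (2026). Certifying interventional agreement among observationally equivalent causal models. arXiv:2609.32247.
- Lenstra, H. W., and Seroussi, G. (2002). On hats and other covers. *IEEE International Symposium on Information Theory*.
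- Smirnov, G. (2026). TV between Bernoulli products, up to constants. arXiv:2609.19222.
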